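# CONDITION-NUMBER-FREE FEDERATED NATURAL POLICY GRADIENT FROM LEADING EIGENPAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much curvature a server can recover when each agent sends only the $q$ leading eigenpairs of its local Fisher information matrix. Standard bounds for such truncations degrade with the condition number of the discarded spectrum. We show that this dependence can be removed for Gaussian data, and hence for the linear quadratic regulator (LQR), because sampling noise in the transmitted eigenvectors carries the discarded curvature. First, for every covariance and sample size, the leading rank-$q$ part of a Wishart matrix dominates $q$ fresh samples in the Laplace transform order. Second, a matching upper bound holds in every direction below an explicit spectral threshold. Together, these results show that a change to the server's aggregation rule recovers the whole $n\times n$ covariance within absolute constant factors from $N$ agents, once $Nq$ exceeds $n$ by a logarithmic factor. For $q=1$, order $n$ agents suffice. No eigengap, spectral decay or bound on the condition number is assumed. The resulting method preserves closed-loop stability and, after a bounded transient, attains the linear rate known for exact natural policy gradient up to an absolute constant.

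## 1 INTRODUCTION

Natural policy gradient (NPG) preconditions the policy gradient by the Fisher information matrix (FIM). For a linear controller, the relevant factor of the FIM is the closed-loop state covariance. This preconditioning makes learning insensitive to the choice of state coordinates, but in a federation it requires every agent to upload a matrix.

Anonymous (2027) proposed FedNPG-ED, in which an agent uploads $q$ leading eigenpairs and one scalar that stands in for all other eigenvalues. In their experiments, $q=1$ performs about as well as the uncompressed method. They also state a contraction factor that does not involve $q$. Their proof does not establish it: equation (105) there replaces the smallest eigenvalue of the inverse preconditioner by its largest. There is also an apparent obstacle. One scalar cannot approximate eigenvalues of very different sizes, and if all agents sample the same distribution, they seem to discard the same directions.

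We show that this obstacle disappears under aggregation. A leading sample eigenvector fluctuates into each weak direction with variance proportional to that direction's eigenvalue. Averaging these fluctuations produces a scaled copy of the discarded covariance, which the server can rescale. The main work is to prove this for arbitrary spectra and sample sizes, including those for which the sample eigenvectors bear no resemblance to the population eigenvectors.

### 1.1 Related Work

**Second-order methods in federated learning:** SHED (Dal Fabbro et al., 2024) and FedNL (Safaryan et al., 2022) accumulate low-rank updates of each local Hessian over many rounds. Guarantees for a single truncation, as in Nyström preconditioning (Frangella et al., 2023), depend on the discarded spectrum. Lan et al. (2023) avoid transmitting the FIM by using ADMM. Data-independent random sketches (Pilanci & Wainwright, 2017) give a spectral approximation from order $n$ vectors in total. We prove that the biased, data-dependent eigenpair messages achieve this count too, up to a logarithm.

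**Distributed principal component analysis:** Garber et al. (2017), Fan et al. (2019) and Bhaskara & Wijewardena (2019) average local eigenvectors, projectors or truncations. They recover the leading eigenspace when each local sample is large relative to an eigengap. Fan et al. also show that symmetry makes the expected projector commute with the covariance. We recover the entire covariance, including the directions that the agents discard, and allow as few as $q+1$ local samples.

**Sample eigenvectors:** In fixed dimension, with distinct eigenvalues and many samples, the effect that we exploit is visible in the asymptotic variance formula of Anderson (1963). Later results treat spiked models (Baik et al., 2005; Bloemendal et al., 2016) or assume relative eigengaps (Jirak & Wahl, 2023). To our knowledge, Theorems 1 and 2 give the first two-sided relative bounds for the truncation that need none of these conditions.

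**Proof techniques:** Lemma 4 uses a resolvent barrier in the spirit of Batson et al. (2012). Lemma 5 starts from the excess-risk argument for principal components (see Reiß & Wahl, 2020). For $q=1$ we use the small-ball method of Koltchinskii & Mendelson (2015).

### 1.2 Our Contributions

1. We prove an exact comparison between $q$ leading eigenpairs and $q$ independent samples (Theorem 1), and a matching upper bound on the weak directions (Theorem 2).
2. We give an aggregation rule whose distortion is an absolute constant, with the same payload as FedNPG-ED (Theorem 3).
3. With the same number of eigenpairs, we determine the worst-case distortion of the original rule. It has the order of the mean local sample size divided by $q$ (Corollary 1).
4. We obtain global convergence and stability for LQR with bounds that are invariant under changes of state coordinates (Corollary 2).

**Scope and limitations.** We assume homogeneous agents and independent Gaussian state samples, the sampling model in the analysis of Anonymous (2027). The results do not cover neural policies. The constants are large and not optimised, and we report no experiments.

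## 2 PROBLEM STATEMENT

### 2.1 Background

Each agent controls a copy of $x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+w_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and i.i.d. noise $w_t\sim\mathcal N(0,\Sigma_w)$. The stage cost is $x_t^\top\mathscr Qx_t+u_t^\top\mathscr Ru_t$, and the policy is $u_t\sim\mathcal N(-Kx_t,\Sigma_\sigma)$. Put $W=\Sigma_w+\mathbf B\Sigma_\sigma\mathbf B^\top$ and $A_K=\mathbf A-\mathbf BK$. For stabilising $K$, let $\mathcal J(K)$ be the average cost, and define

$$\Sigma_K=W+A_K\Sigma_KA_K^\top,\qquad P_K=\mathscr Q+K^\top\mathscr RK+A_K^\top P_KA_K .$$

Write $R_K=\mathscr R+\mathbf B^\top P_K\mathbf B$ and $E_K=R_KK-\mathbf B^\top P_K\mathbf A$. Then $\nabla\mathcal J(K)=2E_K\Sigma_K$, and whenever $K+D$ is also stabilising,

$$\mathcal J(K+D)-\mathcal J(K)=\operatorname{tr}\big[\Sigma_{K+D}(2D^\top E_K+D^\top R_KD)\big] \tag{1}$$

(Fazel et al., 2018). The natural gradient is $\nabla\mathcal J(K)\Sigma_K^{-1}$, and $K_*$ denotes the optimal gain.

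### 2.2 Federated Problem Setup

Fix a round and write $\Sigma=\Sigma_K$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Agent $i\in\{1,\dots,N\}$ stacks $\tau_i$ sampled states as the rows of $X_i$. Let $(\widehat\lambda_b^{(i)},\widehat v_b^{(i)})$ be the eigenpairs of $X_i^\top X_i/\tau_i$ in decreasing order. If $\Pi_i$ projects onto the $q$ leading eigenvectors of $X_iX_i^\top$, then

$$\sum_{b\le q}\widehat\lambda_b^{(i)}\widehat v_b^{(i)}\widehat v_b^{(i)\top}=\frac{Y_i}{\tau_i},\qquad Y_i:=X_i^\top\Pi_iX_i .$$

With $T=\sum_i\tau_i$ and weights $\omega_i=\tau_i/T$, the average truncation and the FedNPG-ED preconditioner are

$$\Psi=\frac1T\sum_iY_i,\qquad \widehat\Sigma_{\rm ed}=\Psi+\sum_i\omega_i\,p_i\Big(I-\sum_{b\le q}\widehat v_b^{(i)}\widehat v_b^{(i)\top}\Big). \tag{2}$$

The transmitted scalar $p_i$ acts as a floor on the local spectrum. We define the *distortion* of a preconditioner $\widehat\Sigma$ as the condition number of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$. The goal is to bound it uniformly over $\Sigma$.

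## 3 PROPOSED AGGREGATION WITH A CAPPED FLOOR: FEDNPG-CF

**Local message:** Each agent sends its gradient estimate, its $q$ leading eigenpairs and

$$p_i=\widehat\lambda^{(i)}_{q+1}-\widehat\lambda^{(i)}_{\tau_i},\qquad\text{where }\widehat\lambda^{(i)}_b:=0\text{ for }b>n. \tag{3}$$

When $\tau_i>n$, this is the first discarded eigenvalue, one of the choices tested by Anonymous (2027).

**Curvature approximation:** Let $\bar p=\sum_i\omega_ip_i$ and $\alpha=T/(Nq)$. The server raises each eigenvalue of $\Psi$ towards the floor $\bar p$, but by a factor of at most $\alpha$:

$$\widehat\Sigma=f(\Psi),\qquad f(\psi)=\max\big\{\psi,\ \min\{\alpha\psi,\bar p\}\big\}. \tag{4}$$

**Global update rule:** With the averaged gradient estimate $\widehat G_k$ in round $k$,

$$K_{k+1}=K_k-\eta_k\widehat G_k\widehat\Sigma_k^{-1}. \tag{5}$$

**Communication and computation.** Eigenvalues are absorbed into the lengths of the eigenvectors, so the uplink is $np+nq+1$ scalars, as for FedNPG-ED. The server performs one eigendecomposition. Rule (4) has no tuning parameter.

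## 4 THEORETICAL RESULTS

Throughout, $c$ and $C$ are positive absolute constants whose values may change.

**Assumption 4.1.** *The rows of all $X_i$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$, and $1\le q<\min\{n,\tau_1,\dots,\tau_N\}$.*

**Assumption 4.2.** *Either $\max_i\tau_i\le4\min_i\tau_i$, or $\min_i\tau_i\ge n/4$.*

**Assumption 4.3.** *The matrices $\mathscr Q,\mathscr R,W$ are positive definite, and $K_0$ is stabilising.*

The first three results concern one agent, so we omit the index $i$.

**Theorem 1 (Leading eigenpairs dominate fresh samples).** *Under Assumption 4.1, for every $\Lambda\succeq0$,*

$$\mathbb E\exp\big(-\tfrac12\operatorname{tr}(\Lambda Y)\big)\le\det(I+\Sigma\Lambda)^{-q/2}. \tag{6}$$

*In particular, $q\Sigma\preceq\mathbb EY\preceq\tau\Sigma$.*

*Proof.* See Appendix B.3. ∎

The right side of (6) is the Laplace transform of $\sum_{t\le q}x_tx_t^\top$ for $q$ independent samples. The next theorem reverses the comparison below the threshold

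$$\theta=\max\Big\{\lambda_{q+1},\ \Big(\frac1\tau\sum_{j>q}\lambda_j^2\Big)^{1/2}\Big\}. \tag{7}$$

**Theorem 2 (Matching upper bound).** *Let Assumption 4.1 hold, and let $v$ lie in the span of the eigenvectors of $\Sigma$ with $\lambda_j\le\theta/2000$. For every $x\ge0$, with probability at least $1-13e^{-x}$,*

$$v^\top Yv\le2000\,(q+2+x)\,v^\top\Sigma v. \tag{8}$$

*Proof.* See Appendix B.4. ∎

**Proposition 1 (The mean truncation determines the covariance).** *Under Assumption 4.1, $\mathbb EY$ has the same eigenspaces as $\Sigma$, in the same order. For fixed $q$ and $\tau$, the map $\Sigma\mapsto\mathbb EY$ is injective.*

*Proof.* See Appendix B.5. ∎

Thus, as $N\to\infty$, averaging one eigenpair per agent recovers every principal subspace, even with two samples per agent. Our main result concerns a finite federation.

**Theorem 3 (Recovery of the full curvature).** *Let Assumptions 4.1 and 4.2 hold. Suppose that*

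$$Nq\ge Cn\log(2\alpha),\qquad\text{or that}\qquad q=1\ \text{ and }\ N\ge Cn. \tag{9}$$

*Then, with probability at least $1-Ce^{-cNq}$, the matrix (4) satisfies*

$$c\,\Sigma\preceq\widehat\Sigma\preceq C\,\Sigma. \tag{10}$$

*Proof.* See Appendix B.6. ∎

**Remark 1 (Choice of $q$).** Since $\widehat\Sigma$ has rank at most $Nq$, (10) requires $Nq\ge n$. Condition (9) is therefore sharp up to the logarithm, and up to a constant when $q=1$. The truncation level should be about $n/N$, regardless of how the spectrum decays.

**Corollary 1 (The original aggregation rule).** *Under the hypotheses of Theorem 3, each of the following holds with probability at least $1-Ce^{-cNq}$.*

*(i) If the floors in (2) satisfy $0\le p_i\le\widehat\lambda_n^{(i)}$, then $\widehat\Sigma_{\rm ed}$ has distortion at most $C\alpha$.*

*(ii) If $q+3\le n\le\min_i\tau_i$, then for a suitable $\Sigma$ every choice of floors $0\le p_i\le\widehat\lambda_q^{(i)}$ gives distortion at least $c\alpha$.*

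*Proof.* See Appendix B.7. ∎

Part (i) covers the floors recommended by Anonymous (2027). With enough agents, their algorithm therefore already has a guarantee independent of the spectrum. Part (ii) shows that its worst case deteriorates as agents collect more data. Rule (4) removes this effect.

For the convergence result, let $\Delta_k=\mathcal J(K_k)-\mathcal J(K_*)$ and fix a gradient tolerance $\varepsilon_g\ge0$. Define

$$\mu=\frac{\lambda_{\min}(\mathscr R)}{\|W^{-1/2}\Sigma_{K_*}W^{-1/2}\|},\qquad\Delta_\infty=\frac{C\varepsilon_g^2}{\mu}.$$

Let $L$ and $H$ bound $\|R_K\|$ and $\|W^{-1/2}\Sigma_KW^{-1/2}\|$ on the compact sublevel set where $\mathcal J(K)-\mathcal J(K_*)\le\max\{\Delta_0,\Delta_\infty\}$. Put $\beta=\sqrt H\,\|W^{-1/2}\mathbf B\|$.

**Corollary 2 (Convergence of FedNPG-CF).** *Let Assumption 4.3 hold. Suppose that in each round, conditionally on the past, the hypotheses of Theorem 3 hold with $\Sigma=\Sigma_{K_k}$, and*

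$$\|(\widehat G_k-\nabla\mathcal J(K_k))\Sigma_{K_k}^{-1/2}\|_F\le\varepsilon_g$$

*with probability at least $1-\delta_g$. For a sufficiently small absolute constant $c_1$, take*

$$\eta_k=c_1\min\Big\{\frac1L,\ \frac1{\beta\|\widehat G_k\widehat\Sigma_k^{-1/2}\|_F}\Big\}. \tag{11}$$

*Then, with probability at least $1-k(\delta_g+Ce^{-cNq})$, the gains $K_0,\dots,K_k$ are stabilising. On the same event, for $0<\epsilon<\Delta_0$, we have $\Delta_k\le\max\{\epsilon,\Delta_\infty\}$ provided*

$$k\ge2+C\frac L\mu\log\frac{\Delta_0}\epsilon+C\beta\sqrt{\frac{\Delta_0}\mu}. \tag{12}$$

*Proof.* See Appendix B.8. ∎

The quantities $L,\mu,\beta$ and $\varepsilon_g$ are unchanged by invertible changes of state coordinates, although the transmitted eigenpairs are not. The factor $L/\mu$ is the coordinate-free form of the exact NPG bound of Fazel et al. (2018). The last term in (12) is a transient that does not depend on $\epsilon$.

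**Closed-loop stability during training:** Rule (11) is the usual normalised NPG step, capped at $c_1/L$. The lower bound in (10) ensures that the current state covariance is a Lyapunov certificate for the next controller. No projection is needed.

## 5 CONCLUSIONS AND FUTURE WORKS

For Gaussian data, the leading local eigenpairs contain the whole covariance. A server can recover it within constant factors from nearly the minimum number of vectors. In a large federation, one eigenpair per agent therefore gives the conditioning benefit of NPG.

**Limitations.** Some distributional assumption is necessary. If each sample is $\pm Me_1$ or $\pm e_2$ with equal probability and $M^2>\tau$, then the leading eigenvector is $e_1$ except with probability $2^{-\tau}$. Identifying the distributions for which Theorem 3 holds remains open, as do dependent samples and the removal of the logarithm for general $q$.

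## REFERENCES

T. W. Anderson. Asymptotic theory for principal component analysis. *Annals of Mathematical Statistics*, 34, 1963.

W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26, 1969.

Anonymous. Communication-efficient federated natural policy gradient with provable convergence properties. Submitted to *ICLR*, 2027.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 2005.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

A. Bhaskara and M. Wijewardena. On distributed averaging for stochastic $k$-PCA. In *NeurIPS*, 2019.

A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin. On the principal components of sample covariance matrices. *Probability Theory and Related Fields*, 164, 2016.

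N. Dal Fabbro, S. Dey, M. Rossi, and L. Schenato. SHED: A Newton-type algorithm for federated learning based on incremental Hessian eigenvector sharing. *Automatica*, 160, 2024.

J. Fan, D. Wang, K. Wang, and Z. Zhu. Distributed estimation of principal eigenspaces. *Annals of Statistics*, 47, 2019.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In *ICML*, 2018.

Z. Frangella, J. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 44, 2023.

D. Garber, O. Shamir, and N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. In *ICML*, 2017.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

G. Lan, H. Wang, J. Anderson, C. Brinton, and V. Aggarwal. Improved communication efficiency in federated natural policy gradient via ADMM-based gradient updates. In *NeurIPS*, 2023.

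B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

M. Pilanci and M. Wainwright. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. *SIAM Journal on Optimization*, 27, 2017.

M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48, 2020.

M. Safaryan, R. Islamov, X. Qian, and P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. In *ICML*, 2022.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_M^2=v^\top Mv$. Scalar functions, including the positive part $(\cdot)_+$, act on symmetric matrices through their eigenvalues. A scalar in a matrix expression means that multiple of the identity.

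Except in Appendix B.8, we rotate coordinates so that $\Sigma$ is diagonal. For one agent, $X=G\Sigma^{1/2}$, where $G$ has independent standard Gaussian columns $g_j\in\mathbb R^\tau$. Set

$$\Gamma=XX^\top=\sum_j\lambda_jg_jg_j^\top,\qquad\Gamma_{\rm tail}=\sum_{j>q}\lambda_jg_jg_j^\top,\qquad\ell=\sum_{j>q}\lambda_j,\qquad\rho=\|\Gamma_{\rm tail}-\ell\|.$$

The eigenvalues of $\Gamma$ are $z_1\ge\dots\ge z_\tau$, and $r=q+1$. Rule (3) reads $\tau p=z_r-z_\tau$.

## B THEORETICAL PROOFS

### B.1 Technical Lemmas

**Lemma 1.** *Let $D\succeq0$ be fixed and let $Z$ be a standard Gaussian matrix with $d$ columns. With probability at least $1-2e^{-x}$,*

$$\|Z^\top DZ-\operatorname{tr}D\|\le9\|D\|_F\sqrt{d+x}+9\|D\|(d+x)\le\tfrac12\operatorname{tr}D+50\|D\|(d+x).$$

*Proof.* For a standard Gaussian vector $\xi$, Laurent & Massart (2000, Lemma 1) give $|\xi^\top D\xi-\operatorname{tr}D|\le2\|D\|_F\sqrt y+2\|D\|y$ with probability at least $1-2e^{-y}$. Apply this with $y=x+d\log9$ on a $1/4$-net of the sphere of size at most $9^d$. Passing to the whole sphere costs a factor of two. The second inequality follows from $\|D\|_F^2\le\|D\|\operatorname{tr}D$. ∎

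**Lemma 2.** *Let $x_1,\dots,x_N\ge0$ be independent with $\mathbb P(x_i>x)\le13e^{-x}$, and let $m\ge N$. Then $\mathbb P(\sum_ix_i>8m)\le e^{-m}$.*

*Proof.* We have $\mathbb Ee^{x_i/2}\le14$, and $14^Ne^{-4m}\le e^{-m}$. ∎

When we apply this lemma to a bound such as (8), $x_i$ is the least $x\ge0$ for which agent $i$ satisfies the bound.

**Lemma 3.** *With probability at least $1-2e^{-x}$, we have $\rho\le18\theta(\tau+x)$. Moreover,*

$$\ell-\rho\le z_\tau\le z_r\le\ell+\rho,$$

*and $|(I-\Pi)Xv|^2\le2\rho|v|^2$ whenever $v$ is supported on the first $q$ coordinates.*

*Proof.* The first claim is Lemma 1 with $D=\operatorname{diag}(\lambda_j)_{j>q}$ and $d=\tau$. Let $X_{\le q}$ consist of the first $q$ columns of $X$. Then $\Gamma-\Gamma_{\rm tail}=X_{\le q}X_{\le q}^\top$ is positive semidefinite with rank at most $q$, which gives the eigenvalue bounds. Finally, $X_{\le q}X_{\le q}^\top\preceq\Gamma-\ell+\rho$, so $\|(I-\Pi)X_{\le q}\|^2\le z_r-\ell+\rho\le2\rho$. ∎

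### B.2 Key Lemmas

The next lemma takes the place of an eigengap assumption. It says that sample eigenvalues cannot crowd just below the truncation level.

**Lemma 4.** *Let $x\ge0$ and $t=\theta(r+x)$. With probability at least $1-6e^{-x}$,*

$$h(t):=\sum_{b=r}^\tau\frac1{z_r-z_b+t}\le\frac{601}\theta .$$

*Proof.* If $r+x\ge\tau$, then $h(t)\le\tau/t\le1/\theta$. Assume therefore that $r+x<\tau$.

We will delete either $r$ columns or $r$ rows of $X$ and let $M$ be the resulting Gram matrix. In both cases, its eigenvalues $\nu_b$ satisfy $z_{r+b}\le\nu_b$ by interlacing. Define $D_y=((y-M)_++t)^{-1}$. Since $z_r-z_{r+b}\ge(z_r-\nu_b)_+$,

$$h(t)\le1/t+\operatorname{tr}D_{z_r}.$$

The function $y\mapsto\operatorname{tr}D_y$ is continuous, nonincreasing and tends to zero. If it never exceeds $600/\theta$, we are done. Otherwise, let $y_0$ be the least $y$ at which it equals $600/\theta$. It suffices to show that $z_r\ge y_0$.

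Suppose $y\le y_0$ is determined by $M$, and $Z$ is an independent standard Gaussian matrix with $r$ columns. Since $\|D_y\|\le1/t$, Lemma 1 gives, with probability at least $1-2e^{-x}$,

$$Z^\top D_yZ\succeq300/\theta-50(r+x)/t=250/\theta. \tag{13}$$

*Case 1: $\lambda_r\ge\theta/100$.* Delete the first $r$ columns and take $Z=[g_1,\dots,g_r]$, so that $\Gamma\succeq M+\lambda_rZZ^\top$. Put $D=D_{y_0}$. For a unit vector $a\in\mathbb R^r$, let $u=DZa$ and $s=a^\top Z^\top DZa$. By (13), $s\ge1/\lambda_r$. Using $|Z^\top u|\ge s$ and $D(y_0-M)D\preceq D$, we obtain

$$u^\top(\Gamma-y_0)u\ge\lambda_rs^2-s\ge0 .$$

The range of $DZ$ has dimension $r$, so $z_r\ge y_0$.

*Case 2: $\lambda_r<\theta/100$.* Now $\sum_{j>q}\lambda_j^2=\tau\theta^2$. Let $X'$ be the first $r$ rows of $X$ and $X''$ the others. Put $M=X''X''^\top$ and $V=X''X'^\top$. Given $X''$, the columns of $V$ are independent centred Gaussian vectors with covariance $X''\Sigma X''^\top$. Apply Lemma 1 to $\operatorname{diag}(\lambda_j^2)_{j>q}$, and apply Lemma 3. With probability at least $1-4e^{-x}$,

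$$X''\Sigma X''^\top\succeq\tfrac12\tau\theta^2-100\tau\lambda_r^2\succeq\tfrac13\tau\theta^2,\qquad\rho\le36\tau\theta. \tag{14}$$

Set $y=\min\{y_0,\ell+37\tau\theta\}$ and $D=D_y$. Condition on any $X''$ satisfying the first bound in (14). Then $V^\top DV=Z^\top\widetilde DZ$ for a standard Gaussian $Z$, where

$$\widetilde D=D^{1/2}X''\Sigma X''^\top D^{1/2}\succeq\tfrac13\tau\theta^2D.$$

Thus (13) gives $V^\top DV\succeq83\tau\theta$. Also $X'X'^\top\succeq\ell-\rho$, since it is a principal submatrix of $\Gamma$. For a unit vector $a\in\mathbb R^r$ and $u=(a,DVa)$,

$$u^\top(\Gamma-y)u\ \ge\ a^\top(X'X'^\top-y)a+a^\top V^\top DVa\ \ge\ -73\tau\theta+83\tau\theta>0 .$$

Hence $z_r\ge y$. But $z_r\le\ell+36\tau\theta$ by Lemma 3, which forces $y=y_0$. ∎

**Lemma 5.** *Suppose $\Gamma=M+\zeta\zeta^\top$, where $M$ has eigenvalues $\nu_1\ge\dots\ge\nu_\tau$. For $t>0$, put $D=((\nu_q-M)_++t)^{-1}$. Then $\operatorname{tr}D\le q/t+h(t)$, and for every $\xi\in\mathbb R^\tau$,*

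$$|\Pi\xi|^2\le(\xi^\top D\xi)\,\big(t+|\Pi\zeta|^2\big).$$

*Proof.* Interlacing gives $\nu_q-\nu_b\ge z_r-z_b$ for $b>q$, which proves the trace bound. Next,

$$\operatorname{tr}(M-\nu_q)_+\le\sum_{b\le q}(z_b-\nu_q)=\operatorname{tr}[\Pi(M-\nu_q)]+|\Pi\zeta|^2 .$$

The trace on the right is at most $\operatorname{tr}(M-\nu_q)_+-\operatorname{tr}[\Pi(\nu_q-M)_+]$. Therefore $\operatorname{tr}[\Pi(\nu_q-M)_+]\le|\Pi\zeta|^2$, and so $\|\Pi D^{-1}\Pi\|\le t+|\Pi\zeta|^2$. The claim follows by writing $\Pi\xi=(\Pi D^{-1/2})(D^{1/2}\xi)$. ∎

### B.3 Proof of Theorem 1

We stretch the leading part of $X$ by an injective map and compare Gaussian volumes.

**Step 1: The map.** Let $\Omega=\Sigma^{-1}$ and

$$S=\Omega^{-1/2}\big(\Omega^2+\Omega^{1/2}\Lambda\Omega^{1/2}\big)^{1/2}\Omega^{-1/2}.$$

This matrix is symmetric, and $S\succeq I$ because the square root is operator monotone. It satisfies $S\Omega S=\Omega+\Lambda$, so $(\det S)^2=\det(I+\Sigma\Lambda)$. On the open, full-measure set $\mathcal O=\{X:z_q>z_{q+1}\}$, define the smooth map

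$$\Phi(X)=\Pi XS+(I-\Pi)X .$$

Its two terms have orthogonal column spaces, so

$$\operatorname{tr}\big(\Phi(X)\Omega\Phi(X)^\top\big)=\operatorname{tr}(X\Omega X^\top)+\operatorname{tr}(\Lambda Y). \tag{15}$$

**Step 2: Injectivity.** Since $\Pi XX^\top(I-\Pi)=0$,

$$\Phi(X)S^{-1}\Phi(X)^\top=\Pi XSX^\top\Pi+(I-\Pi)XS^{-1}X^\top(I-\Pi).$$

The first block is at least $z_q$ on the range of $\Pi$, and the second is at most $z_{q+1}$. Thus $\Pi$ is the leading rank-$q$ projector of the left side and is determined by $\Phi(X)$. So is $X=\Pi\Phi(X)S^{-1}+(I-\Pi)\Phi(X)$.

**Step 3: The Jacobian.** The map $\Phi$ commutes with left multiplication by orthogonal matrices. We may therefore assume that $\Pi=\operatorname{diag}(I_q,0)$ and that $X$ has row blocks $U,V$ with $UV^\top=0$. Under a perturbation $(\dot U,\dot V)$, the derivative of $\Pi$ has zero diagonal blocks and off-diagonal blocks $Z,Z^\top$. Differentiating $\Pi\Gamma=\Gamma\Pi$ gives

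$$\mathcal S(Z):=UU^\top Z-ZVV^\top=\dot UV^\top+U\dot V^\top=:\mathcal C(\dot U,\dot V).$$

The operator $\mathcal S$ is self-adjoint and positive definite, with eigenvalues $z_a-z_b$ for $a\le q<b$. Since $\Phi(X)=X+\Pi X(S-I)$, its derivative is $\mathcal D+\mathcal U\mathcal S^{-1}\mathcal C$, where

$$\mathcal D(\dot U,\dot V)=(\dot US,\dot V),\qquad\mathcal U(Z)=\big(ZV(S-I),\,Z^\top U(S-I)\big).$$

The identity $\det(I+AB)=\det(I+BA)$ gives

$$\det\Phi'(X)=(\det S)^q\,\frac{\det(\mathcal S+\mathcal C\mathcal D^{-1}\mathcal U)}{\det\mathcal S}.$$

Here

$$\mathcal C\mathcal D^{-1}\mathcal U(Z)=Z\,V(I-S^{-1})V^\top+U(S-I)U^\top Z,$$

which defines a self-adjoint positive semidefinite operator. Hence $\det\Phi'(X)\ge(\det S)^q$.

**Step 4: Change of variables.** Let $\varphi$ be the density of $X$. By injectivity and (15),

$$1\ge\int_{\mathcal O}\varphi(\Phi(X))\det\Phi'(X)\,dX\ge(\det S)^q\,\mathbb Ee^{-\operatorname{tr}(\Lambda Y)/2}.$$

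This is (6). Taking $\Lambda=svv^\top$ and differentiating at $s=0^+$ gives $\mathbb EY\succeq q\Sigma$. The upper bound follows from $Y\preceq X^\top X$. ∎

### B.4 Proof of Theorem 2

Let $a$ be a unit vector supported on $\{j:\lambda_j\le\theta/2000\}$. It suffices to bound $|\Pi Ga|^2$, because this equals $v^\top Yv/v^\top\Sigma v$ when $a$ is proportional to $\Sigma^{1/2}v$. Define

$$\xi=Ga,\qquad u=\frac{\Sigma^{1/2}a}{|\Sigma^{1/2}a|},\qquad\zeta=Xu,\qquad M=X(I-uu^\top)X^\top .$$

Then $\Gamma=M+\zeta\zeta^\top$. Since $a^\top\Sigma^{1/2}(I-uu^\top)=0$, the matrix $M$ is independent of $\xi$. Moreover,

$$\zeta=|\Sigma^{1/2}u|\,Ga',\qquad a'=\frac{\Sigma a}{|\Sigma a|},\qquad|\Sigma^{1/2}u|^2\le\frac\theta{2000}.$$

Take $t=\theta(r+x)$ and $D$ as in Lemma 5. By Lemmas 4 and 5, $\operatorname{tr}D\le602/\theta$ with probability at least $1-6e^{-x}$. Lemma 1, applied conditionally on $M$, gives $\xi^\top D\xi\le\frac32\operatorname{tr}D+50/\theta$ with probability at least $1-2e^{-x}$. On both events, $\xi^\top D\xi\le1000/\theta$, and Lemma 5 yields

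$$|\Pi Ga|^2\le1000(r+x)+\tfrac12|\Pi Ga'|^2. \tag{16}$$

The vector $a'$ is deterministic and has the same support as $a$. Apply (16) to $a_j=\Sigma^ja/|\Sigma^ja|$ with parameter $x+j$, for every $j\ge0$. The total failure probability is at most $\sum_j8e^{-x-j}\le13e^{-x}$. Since $2^{-j}|\Pi Ga_j|^2\le2^{-j}\|G\|^2\to0$, iteration gives

$$|\Pi Ga|^2\le1000\sum_{j\ge0}2^{-j}(r+x+j)=2000(q+2+x).\qquad∎$$

### B.5 Proof of Proposition 1

Changing the sign of a column of $X$ leaves $\Pi$ unchanged. Hence $\mathbb EY$ is diagonal, with entries $y_j=\lambda_j\kappa_j$, where $\kappa_j=\mathbb E|\Pi g_j|^2>0$. Let $\phi(\lambda)=\mathbb E\sum_{b\le q}z_b$, a symmetric function of $\lambda$. Ky Fan's maximum principle gives

$$\phi(\lambda')\ge\sum_j\lambda_j'\kappa_j(\lambda),\qquad\text{with equality at }\lambda'=\lambda. \tag{17}$$

Taking $\lambda'$ to be a transposition of $\lambda$ yields $(\lambda_j-\lambda_l)(\kappa_j-\kappa_l)\ge0$. Equal eigenvalues have equal $\kappa_j$ by exchangeability. This proves the first claim.

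Two covariances with the same $\mathbb EY$ are therefore simultaneously diagonal, with entries $\lambda$ and $\lambda'$. Applying (17) in both directions gives

$$2\sum_jy_j\ge\sum_jy_j\Big(\frac{\lambda'_j}{\lambda_j}+\frac{\lambda_j}{\lambda'_j}\Big),$$

which forces $\lambda=\lambda'$. ∎

### B.6 Proof of Theorem 3

Put $m=Nq$, so that $\alpha\Psi=m^{-1}\sum_iY_i$ and $T>m\ge Cn$. Let $\theta_i$ be the threshold (7) of agent $i$, and now write $\theta=\min_i\theta_i$. Assumption 4.2 implies $\theta_i\le2\theta$. Let $\mathcal V$ be the span of the coordinates with $\lambda_j\le\theta/2000$. Each estimate in Steps 1–3 fails with probability at most $Ce^{-cm}$.

**Step 1: Bounds in all directions.** Lemma 1 with $D=I_T$ gives

$$\tfrac12\Sigma\preceq\frac1T\sum_iX_i^\top X_i\preceq2\Sigma,\qquad\text{and hence}\qquad\Psi\preceq2\Sigma. \tag{18}$$

For $|v|_\Sigma=1$, Theorem 1 with $\Lambda=3vv^\top$ and independence give

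$$\mathbb P\big(|v|_{\alpha\Psi}^2\le\tfrac14\big)\le e^{3m/8}2^{-m}\le e^{-m/4}.$$

On (18), the function $v\mapsto|v|_{\alpha\Psi}$ is $\sqrt{2\alpha}$-Lipschitz in the $\Sigma$-norm. The unit sphere of that norm has a net of radius $1/(4\sqrt{2\alpha})$ and size at most $(12\sqrt{2\alpha})^n$. Under the first condition in (9), a union bound gives

$$\alpha\Psi\succeq c\,\Sigma. \tag{19}$$

If $q=1$, write $Y_i=w_iw_i^\top$. Theorem 1 with $\Lambda=64vv^\top$ gives $\mathbb P(|w_i^\top v|\le1/8)\le\sqrt{e/65}<1/4$. Slabs in $\mathbb R^n$ have VC dimension $O(n)$. Their empirical frequencies therefore differ from their means by at most $C\sqrt{n/N}+1/8$, uniformly, with probability at least $1-e^{-N/32}$. This is the VC inequality (Vershynin, 2018, Section 8.3) together with bounded differences, and its symmetrisation proof needs only independence. When $N\ge Cn$, every $v$ with $|v|_\Sigma=1$ thus has $|w_i^\top v|>1/8$ for at least half of the agents. Again (19) follows.

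**Step 2: The weak directions.** For fixed $v\in\mathcal V$, Theorem 2 and Lemma 2 give $\sum_iv^\top Y_iv\le Cm|v|_\Sigma^2$ with probability at least $1-e^{-m}$. A $1/4$-net of size at most $9^n$ then gives

$$|v|^2_{\alpha\Psi}\le C|v|_\Sigma^2\qquad\text{for all }v\in\mathcal V. \tag{20}$$

**Step 3: The floor and the strong directions.** Lemmas 2 and 3 give $\sum_i\rho_i\le36\theta(T+8m)\le324\theta T$, and $\tau_ip_i\le2\rho_i$. Conversely, each term of $h(t)$ is at least $1/(\tau_ip_i+t)$. Lemma 4 therefore implies, with probability at least $1-6e^{-x}$,

$$\tau_ip_i\ge\frac{\theta_i(\tau_i-q)}{601}-\theta_i(r+x)\ge\frac{\theta\tau_i}{601}-2\theta(3q+x).$$

Summing over agents with Lemma 2, we obtain

$$\Big(\frac1{601}-\frac{22}\alpha\Big)\theta\le\bar p\le648\,\theta. \tag{21}$$

If $v$ is supported on $\{j:\lambda_j>\theta\}$, it is supported on the first $q$ coordinates. By (18) and the last claim of Lemma 3,

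$$\tfrac12|v|_\Sigma^2\le\frac1T\sum_i\Big(|\Pi_iX_iv|^2+|(I-\Pi_i)X_iv|^2\Big)\le|v|_\Psi^2+648\,\theta|v|^2. \tag{22}$$

**Step 4: Combining the bounds.** Let $F=\bar p\,\alpha\Psi(\alpha\Psi+\bar p)^{-1}$ be the parallel sum of $\alpha\Psi$ and $\bar pI$ (Anderson & Duffin, 1969). Diagonalising $\Psi$ shows that

$$\tfrac12(\Psi+F)\preceq\widehat\Sigma\preceq\Psi+2F,\qquad|v|_F^2=\min_{v'+v''=v}\big(|v'|_{\alpha\Psi}^2+\bar p|v''|^2\big). \tag{23}$$

For the upper bound, take $v'$ to be the projection of $v$ onto $\mathcal V$. By (20) and (21),

$$|v|_F^2\le C|v'|_\Sigma^2+C\theta|v''|^2\le C|v|_\Sigma^2 .$$

Together with (18), this gives $\widehat\Sigma\preceq C\Sigma$.

For the lower bound, first suppose $\alpha\le10^5$. Then $\widehat\Sigma\succeq\Psi\succeq c\Sigma$ by (19). Otherwise, (21) gives $\bar p\ge c\theta$. Inserting this and (19) into the minimum in (23) yields $F\succeq c\min\{\Sigma,\theta\}$. Split $v=v_1+v_2$, with $v_1$ supported on $\{j:\lambda_j>\theta\}$ and $v_2$ on the other coordinates. Then

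$$\theta|v_1|^2+|v_2|_\Sigma^2\le C|v|_F^2 .$$

By (18), $|v_1|_\Psi^2\le2|v|_\Psi^2+4|v_2|_\Sigma^2$. Applying (22) to $v_1$, we conclude that

$$|v|_\Sigma^2\le C\big(|v|_\Psi^2+\theta|v_1|^2+|v_2|_\Sigma^2\big)\le C\big(|v|_\Psi^2+|v|_F^2\big)\le C|v|^2_{\widehat\Sigma}.\qquad∎$$

### B.7 Proof of Corollary 1

For (i), the condition on the floors gives $\Psi\preceq\widehat\Sigma_{\rm ed}\preceq T^{-1}\sum_iX_i^\top X_i$. Now use (18) and (19).

For (ii), put $c_0=1/2000$ and choose

$$\lambda_1=2592,\qquad\lambda_2=\dots=\lambda_{q+1}=1,\qquad\lambda_{q+2}=\dots=\lambda_{n-1}=c_0,\qquad\lambda_n=c_0/\alpha .$$

Then $\theta=1$. Let $p'$ be the weighted mean of the chosen floors. We have $\widehat\Sigma_{\rm ed}\succeq\Psi$, $\widehat\Sigma_{\rm ed}\succeq p'I$ and $\widehat\Sigma_{\rm ed}\preceq\Psi+p'I$.

The ratio $(\widehat\Sigma_{\rm ed})_{jj}/\lambda_j$ is at least $1/4$ for $j=1$, by (22), and at least $\alpha p'/c_0$ for $j=n$. For $j=q+2$ it is at most $(C+\alpha p'/c_0)/\alpha$, by (20). The largest ratio is thus at least $c\alpha$ times the smallest. ∎

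### B.8 Proof of Corollary 2

Consider a round in which $K$ lies in the stated sublevel set and both (10) and the gradient bound hold. Write

$$\Sigma=\Sigma_K,\qquad D=-\eta\widehat G\widehat\Sigma^{-1},\qquad g=\|\widehat G\Sigma^{-1/2}\|_F,\qquad\gamma=\|E_K\Sigma^{1/2}\|_F.$$

Then $|g-2\gamma|\le\varepsilon_g$. By (10), $\|\widehat G\widehat\Sigma^{-1/2}\|_F$ is within constant factors of $g$, and $\|D\Sigma^{1/2}\|_F\le C\eta g$.

**Step 1: Stability.** Put $\delta=\|W^{-1/2}\mathbf BD\Sigma^{1/2}\|$. Rule (11) gives $\delta\le Cc_1/\sqrt H$. Since $\|W^{-1/2}A_K\Sigma^{1/2}\|\le\sqrt H$ and $H\ge1$,

$$(1-s)W\preceq\Sigma-A_{K+D}\Sigma A_{K+D}^\top\preceq(1+s)W,\qquad s=2\delta\sqrt H+\delta^2\le Cc_1 .$$

For small $c_1$, this Lyapunov inequality shows that $K+D$ is stabilising. Summing its conjugates by powers of $A_{K+D}$ gives $(1-s)\Sigma_{K+D}\preceq\Sigma\preceq(1+s)\Sigma_{K+D}$.

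**Step 2: Descent.** Using this comparison in (1), we find

$$\mathcal J(K+D)-\mathcal J(K)\le\langle\nabla\mathcal J(K),D\rangle+Cc_1\eta g\gamma+CL\eta^2g^2 .$$

The inner product is at most $-c\eta g^2+C\eta g\varepsilon_g$. Since $L\eta\le c_1$, a sufficiently small $c_1$ gives

$$\mathcal J(K+D)-\mathcal J(K)\le-c\eta g^2+C\eta\varepsilon_g^2. \tag{24}$$

Next apply (1) with the increment $K_*-K$ and complete the square. As $W\preceq\Sigma$, this yields

$$\mathcal J(K)-\mathcal J(K_*)\le\operatorname{tr}\big(\Sigma_{K_*}E_K^\top R_K^{-1}E_K\big)\le\gamma^2/\mu. \tag{25}$$

**Step 3: Iteration.** If $\gamma$ is at least a large constant times $\varepsilon_g$, then (24) gives a decrease of at least $c\min\{\gamma^2/L,\gamma/\beta\}$. Otherwise, (24), (25) and $L\ge\mu$ show that the next gap is at most $\Delta_\infty$. In both cases,

$$\Delta_{k+1}\le\max\Big\{\Delta_\infty,\ \Delta_k-c\min\Big\{\frac{\mu\Delta_k}L,\frac{\sqrt{\mu\Delta_k}}\beta\Big\}\Big\}.$$

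The iterates therefore remain in the sublevel set. Until the gap reaches $\Delta_\infty$, each round either multiplies it by at most $1-c\mu/L$ or reduces its square root by at least $c\sqrt\mu/\beta$. Counting rounds of the two kinds gives (12), and a union bound over the rounds gives the stated probability. ∎
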